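\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RSS}{\mathrm{SS}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dto}{\overset{\mathcal D}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf\large Optimal Adaptive Designs for Model Averaging when all Models are Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a fixed design, a model averaging estimate built from misspecified models has a bias which in general does not vanish. We show that for target doses an adaptive design removes this bias, and we determine the asymptotic distribution for data dependent weights. If each new dose is placed at the current estimate, subject to a cap on the step, the estimate is consistent, and AIC-weights have efficiency exactly $1-d^2$. Here $d$, assumed to be less than one, is the smallest relative error with which a candidate model reproduces the true slope at the target. Thus AIC, which makes no reference to the target, performs as well as the best model for the target. In contrast, BIC can discard a correct model forever. Least squares weights beat every single model precisely when the slopes of the models are all wrong and lie on both sides of the true slope. Finally, we construct a design under which all weighting and selection rules are asymptotically equivalent and attain the nonparametric local minimax bound over all adaptive designs and all estimates.
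\end{abstract}

\section{Introduction}\label{sec1}

When the form of a regression function is uncertain, it is common to fit several parametric models and then to select one of them or to average their estimates. The weights are usually computed from the data, for example from an information criterion (Buckland et al., 1997; Hjort and Claeskens, 2003) or by least squares (Hansen, 2007). Dose finding is an important application (Schorning et al., 2016). Two difficulties are well known. Random weights lead to non-normal distributions, which invalidate the usual confidence intervals (Leeb and P\"otscher, 2005). Moreover, a criterion of overall fit need not favour the model which is best for the parameter of interest (Claeskens and Hjort, 2003).

The design of experiments for model averaging was initiated by Alhorn, Schorning and Dette (2019), who treated nested models. Our starting point is the paper of Alhorn, Dette and Schorning (2019), in which the models are non-nested and may all be wrong. The limit of the estimate then depends on the design, and these authors minimize the sum of a variance of order $1/N$, where $N$ is the sample size, and a squared bias of order one. Their theory requires fixed weights. They name designs for data dependent weights and the accuracy of adaptive designs as open problems. They also find by simulation that either averaging or selection can be better for estimating an effective dose, depending on the candidate models. Adaptive dose finding with several models has been proposed by Yin and Yuan (2009) and Bornkamp et al.\ (2011) and evaluated mainly by simulation. A theoretical comparison of non-nested averaging and selection, for prediction and without a choice of the design, is given by Cui and Yang (2026).

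A separate literature shows that a single wrong model can be used to locate a root. Lai and Robbins (1979) identified iterated least squares for a line of given slope with the procedure of Robbins and Monro (1951), and determined the effect of a wrong slope. Related results for likelihood based designs are due to Wu (1985), Shen and O'Quigley (1996) and Ying and Wu (1997); see Chen (2026) for a recent proposal. Saha and Brannath (2020) pursue a similar idea by weighting the residuals near the target dose. Efficient root finding without a model is possible by averaging the iterates (Ruppert, 1988; Polyak and Juditsky, 1992) or by the method of Yu et al.\ (2025). To our knowledge, none of this work covers several competing models whose data dependent weights feed back into the design.

In this paper we solve the two open problems for target doses. The true curve is nonparametric. Apart from regularity, the only link we need between a candidate model and the truth is that the target dose is a possible value in that model. The results are as follows.
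\begin{itemize}
\item A design which follows the current model averaging estimate makes this estimate consistent, however the weights are chosen.
\item Under this design a single number, the relative slope error of a model at the target, governs both the fit of the model and the variance of its estimate. As a consequence AIC finds the best model for the target. The differences in fit are only of order $\log N$, and BIC can fail.
\item There is a simple necessary and sufficient condition under which averaging improves on the best single model.
\item If the design overshoots the current estimate by a slowly increasing factor, the mean squared error of the limit distribution is the smallest possible for any design and any estimate. This holds for all weights simultaneously, and a normal confidence interval is valid after any model selection.
\end{itemize}
The variance formula and the change of rate in Theorem \ref{thm2} correspond, for $\kappa=1$, to those of Lai and Robbins (1979). The overshooting plays the role of the large steps of Ruppert, Polyak and Juditsky, and the lower bound is of the usual H\'ajek--Le Cam type. What is new is the reduction of a system of misspecified nonlinear least squares fits with arbitrary random weights to one scalar recursion, and the analysis of the weights that results from it.

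Section \ref{sec2} describes the models and the design. In Section \ref{sec3} we derive the limit distribution and compare the weights, and Section \ref{sec4} contains the optimal design. After some conclusions in Section \ref{sec5}, all regularity conditions and proofs are collected in Section \ref{sec6}.

\section{Model averaging in a sequential experiment}\label{sec2}

\subsection{Models, target and weights}

We scale the dose range to $[0,1]$ and fix $\alpha\in(0,1)$. A \emph{shape} is a continuous function $\phi$ on $[0,1]$, twice continuously differentiable on $(0,1)$, such that $\phi(0)=0$, $\phi(1)=1$, and the equation $\phi(x)=\alpha$ has exactly one solution $m(\phi)$, at which $\phi'$ is positive. Monotonicity is not required. The true regression function is $g=g(0)+\Delta G$, where $\Delta>0$ and $G$ is an arbitrary shape. The target is the effective dose $\mu=\mathrm{ED}_\alpha=m(G)$, so that
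\begin{equation}\label{target}
g(\mu)=(1-\alpha)g(0)+\alpha g(1).
\end{equation}
We write $\beta=g'(\mu)>0$. The minimum effective dose is treated in Section 6.8.

The $r$ candidate models have the usual form
\[
\eta_s(x)=\vartheta_1+\vartheta_2\,\phi_s(x,\gamma),\qquad
\vartheta_1\in\mathbb R,\ \vartheta_2\ge0,\ \gamma\in\Gamma_s ,
\]
where $\Gamma_s$ is compact and each $\phi_s(\cdot,\gamma)$ is a shape. Model $s$ has $p_s$ parameters. The log-linear, Emax, exponential and quadratic models correspond to
\begin{equation}\label{shapes}
\frac{\log(1+\gamma x)}{\log(1+\gamma)},\qquad
\frac{(1+\gamma)x}{1+\gamma x},\qquad
\frac{e^{\gamma x}-1}{e^\gamma-1},\qquad x+\gamma x(1-x).
\end{equation}
The linear and the sigmoid Emax model are also included. Put $m_s(\gamma)=m(\phi_s(\cdot,\gamma))$, let $I_s=m_s(\Gamma_s)$ be the interval of effective doses which are possible in model $s$, and define
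\[
I=\bigcup_{s=1}^rI_s,\qquad \A=\{s:\mu\in I_s\}.
\]
We say that the models in $\A$ \emph{cover} the target. They need not be close to $g$.

Observations are taken in pairs
\[
Y_i=g(x_i)+\varepsilon_i,\qquad Y_i'=g(x_i')+\varepsilon_i',
\]
with independent centred errors of variance $\sigma^2$. After $n$ steps the sample size is $N=2n$. Let $\RSS_n(\eta)$ be the residual sum of squares of a curve $\eta$ over all $N$ observations. We denote the least squares fit in model $s$ by $\hat\eta_{n,s}$, its sum of squares by $\RSS_{n,s}$, and its effective dose by $\hat\mu_{n,s}=m_s(\hat\gamma_{n,s})$. The model averaging estimate is
\[
\hat\mu_n=\sum_{s=1}^r w_{n,s}\hat\mu_{n,s},
\]
where the weights are nonnegative, sum to one and may depend on the data. We assume one of the following conditions.
\begin{itemize}
\item[(W1)] All models cover the target. The weights are arbitrary.
\item[(W2)] The set $I$ is an interval containing $\mu$, and the weights discard models with a clearly inferior fit: almost surely, for all $s$ and $\epsilon>0$,
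\[
n\,w_{n,s}\,\mathbf 1\{\RSS_{n,s}\ge\min\nolimits_t\RSS_{n,t}+\epsilon n\}\to0 .
\]
\end{itemize}
Coverage cannot be dispensed with. Since $\hat\mu_{n,s}\in I_s$, a model outside $\A$ is inconsistent under every design.

The information criteria are $\mathrm{IC}_{n,s}=N\log\RSS_{n,s}+c_Np_s$, with $c_N=2$ for AIC and $c_N=\log N$ for BIC. By \emph{AIC-} or \emph{BIC-weights} we mean either the smooth weights $w_{n,s}\propto\exp(-\mathrm{IC}_{n,s}/2)$ or the selection of a model with minimal criterion. Both satisfy the condition on the weights in (W2), because $\min_t\RSS_{n,t}=O(n)$. The \emph{least squares weights} are
\begin{equation}\label{lsw}
w_{n,s}\propto\pi_{n,s}\,\hat\eta_{n,s}'(\hat\mu_{n,s}),
\end{equation}
where $\pi_n$ minimizes $\RSS_n(\sum_s\pi_s\hat\eta_{n,s})$ over all probability vectors. A bounded penalty, as in Hansen (2007), may be added. The slopes in \eqref{lsw} convert weights for curves into weights for their roots. Whenever one of these formulas is undefined, uniform weights are used.

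\subsection{A design which follows the estimate}

A design with a fixed finite support cannot identify $\mu$ unless $\mu$ is a support point, because $g$ may be altered between the support points. We therefore let one dose of each pair depend on the data. The other one is the control dose
\[
x_n'=\lfloor\alpha n\rfloor-\lfloor\alpha(n-1)\rfloor\in\{0,1\},
\]
so that the mean control response estimates \eqref{target}. Choose $n_0\ge3$ such that both control doses occur in the first $n_0$ steps, and take arbitrary $x_1,\dots,x_{n_0}\in I$. For $n\ge n_0$ let $\bar x_n=n^{-1}\sum_{i\le n}x_i$ and
\begin{equation}\label{design}
x_{n+1}=\text{the point of }I\cap[\bar x_n-\delta_n,\bar x_n+\delta_n]\text{ nearest to }\ \bar x_n+\kappa_n(\hat\mu_n-\bar x_n).
\end{equation}
Here $\delta_n=\delta/\sqrt{\log n}$, where $\delta>0$ may be as large as we like, and $\kappa_n\ge1$ is a nonrandom nondecreasing sequence with $\kappa_n\delta_n\to0$.

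For $\kappa_n=1$ we speak of the \emph{plug-in design}. It uses the current estimate as the next dose, unless the cap $\delta_n$ prevents this. Unrestricted plug-in rules can converge to a wrong point even in a correct linear model (Lai and Robbins, 1982). The cap is our device for proving convergence, and it will turn out to be active only finitely often.

\section{Asymptotic properties and the choice of weights}\label{sec3}

\subsection{Consistency and limit distribution}

For $s\in\A$ consider the curves of model $s$ which agree with $g$ at $0$, $\mu$ and $1$. The set of their slopes at $\mu$ is
\[
B_s=\{\Delta\,\partial_x\phi_s(\mu,\gamma):\ \gamma\in\Gamma_s,\ m_s(\gamma)=\mu\}.
\]
This is a compact subset of $(0,\infty)$, and a single point for each model in \eqref{shapes}. The \emph{relative slope error} of model $s$ is
\begin{equation}\label{ds}
d_s=\min_{b\in B_s}|b/\beta-1| .
\end{equation}
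We also write $b_{n,s}=\hat\eta_{n,s}'(\mu)$ and $S_n=\sum_{i\le n}(x_i-\bar x_n)^2$. In Theorems \ref{thm1}--\ref{thm4} we assume that the design is given by \eqref{design}, that (W1) or (W2) holds, and that the regularity conditions (A1)--(A3) of Section 6.1 are satisfied.

\begin{theorem}\label{thm1}
Almost surely $x_n\to\mu$, $\hat\mu_n\to\mu$ and $\liminf S_n/\log n>0$. Moreover, for all $s,t\in\A$, almost surely $\hat\mu_{n,s}\to\mu$, $|b_{n,s}/\beta-1|\to d_s$ and
\begin{equation}\label{fit}
\RSS_{n,s}-\RSS_{n,t}=\beta^2\{d_s^2-d_t^2+o(1)\}\,S_n .
\end{equation}
\end{theorem}

The weights need not converge in this theorem, and they may be chosen by an adversary. They influence the limit distribution only through the \emph{effective slope}
\[
b_n=\Big(\sum_{s\in\A}w_{n,s}/b_{n,s}\Big)^{-1}.
\]
Our benchmark is the variance
\[
V=4\sigma^2/\beta^2,
\]
which is shown to be minimal in Theorem \ref{thm5}.

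\begin{theorem}\label{thm2}
Let $\kappa_n=\kappa$ be constant, and suppose that $b_n$ converges almost surely to a nonrandom limit $b$.
\begin{itemize}
\item[(a)] If $b<2\kappa\beta$, then
\[
\sqrt N(\hat\mu_n-\mu)\dto\mathcal N\Big(0,\ V\Big\{1+\frac{(b-\beta)^2}{b(2\kappa\beta-b)}\Big\}\Big).
\]
\item[(b)] If $b>2\kappa\beta$, then $|\hat\mu_n-\mu|=N^{-\kappa\beta/b+o(1)}$ almost surely.
\end{itemize}
\end{theorem}

We call the ratio of $V$ to the asymptotic variance the \emph{efficiency}. For the plug-in design and $b<2\beta$ it equals
\begin{equation}\label{eff}
1-(b/\beta-1)^2 .
\end{equation}

\subsection{Averaging and selection compared}

For a compact set $B$ let $\pr(B)$ be the point of $B$ nearest to $\beta$. Whenever this notation is used we assume that the point is unique, which excludes only an exact tie between a slope above and a slope below $\beta$. Put $b_s^*=\pr(B_s)$.

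\begin{theorem}\label{thm3}
Under the plug-in design the effective slope converges almost surely, so that Theorem \ref{thm2} applies, in each of the following cases.
\begin{itemize}
\item[(a)] For fixed weights $w_s$ under (W1), $b=(\sum_sw_s/b_s^*)^{-1}$.
\item[(b)] For AIC-weights, $b=\pr(\bigcup_{s\in\A}B_s)$. The total weight of the models with $d_s=d:=\min_{t\in\A}d_t$ tends to one almost surely. In particular, if $d<1$,
\[
\sqrt N(\hat\mu_n-\mu)\dto\mathcal N\Big(0,\frac{V}{1-d^2}\Big).
\]
\item[(c)] Suppose that $d_s<\sqrt2-1$ for all $s\in\A$, and let $\A_0$ consist of the models in $\A$ with the fewest parameters. For BIC-weights the total weight of $\A_0$ tends to one almost surely, even if a larger model is correct and all models in $\A_0$ are wrong. In this case $b=\pr(\bigcup_{s\in\A_0}B_s)$.
\item[(d)] For least squares weights under (W1), $b=\pr([\min_sb_s^*,\max_sb_s^*])$.
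\end{itemize}
\end{theorem}

By (a), an experimenter who uses the single model $s\in\A$ for design and analysis has efficiency $1-d_s^2$ if $d_s<1$, and only the rate $N^{-1/(1+d_s)+o(1)}$ if $d_s>1$. Part (b) says that AIC matches the best such experimenter in both regimes. The reason is that the same quantity $d_s^2$ appears in the lack of fit \eqref{fit} and in the loss of efficiency \eqref{eff}. Under a fixed design there is no such connection between fit and accuracy for the target. Note also that smooth AIC-weights and selection by AIC have the same limit distribution.

Parts (b) and (c) reverse the familiar roles of the two criteria. If one model is correct and the other covering models have $d_s>0$, then AIC eventually always selects the correct model, whereas BIC may eventually never select it.

Part (d) shows that least squares weights are as good as the best fixed weights. They are strictly better than every single model, and hence than AIC, if and only if
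\begin{equation}\label{straddle}
d>0\qquad\text{and}\qquad\min_sb_s^*<\beta<\max_sb_s^*,
\end{equation}
and then their efficiency is one. Thus the comparison of averaging and selection depends on the candidate set, as Alhorn, Dette and Schorning (2019) observed for fixed designs. For the plug-in design the exact criterion is \eqref{straddle}.

\begin{example}{\rm
Let $\alpha=0.4$. We take as true curves the Emax function ($\gamma=6$) and the log-linear function ($\gamma=150$) used by Alhorn, Dette and Schorning (2019). In each case there are two wrong candidates, whose parameter intervals are large enough to have $\mu$ in the interior of $I_s$. The efficiencies in Table \ref{tab1} are computed from \eqref{eff}. Condition \eqref{straddle} holds in the first case. It fails in the second, where uniform weights are much worse than AIC.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c||c|c|c|c|}
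\hline
truth & candidates & $b_s^*/\beta$ & single model & uniform & AIC & least squares\\ \hline
Emax & log-linear & 0.797 & 0.96 & 1.00 & 0.96 & 1\\
 & quadratic & 1.408 & 0.83 & & & \\ \hline
log-linear & Emax & 1.454 & 0.79 & 0.42 & 0.79 & 0.79\\
 & quadratic & 2.226 & rate $N^{-0.45}$ & & & \\ \hline
\end{tabular}
\caption{\it Asymptotic efficiencies for the $\mathrm{ED}_{0.4}$ under the plug-in design.}\label{tab1}
\end{table}

To illustrate (c), let the truth be a sigmoid Emax curve with Hill exponent $2$ and $\mu=0.3$, and let the candidates be the Emax and the sigmoid Emax model. The Emax model has $b_s^*/\beta=(1+\mu)/2=0.65$. AIC chooses the correct model and has efficiency $1$. BIC chooses the wrong one and has efficiency $0.88$.}
\end{example}

\section{Optimal adaptive designs for model averaging}\label{sec4}

The excess variance in Theorem \ref{thm2}(a) tends to zero as $\kappa$ increases. This suggests a slowly increasing sequence such as $\kappa_n=(\log n)^{1/4}$. The resulting design is optimal for all weights at once, including weights which do not converge. Define
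\[
\hat\sigma_n^2=\frac1N\min_s\RSS_{n,s},\qquad
\hat\beta_n=\frac1{S_n}\sum_{i\le n}(x_i-\bar x_n)Y_i,\qquad
\hat V_n=4\hat\sigma_n^2/\hat\beta_n^2 .
\]

\begin{theorem}\label{thm4}
If $\kappa_n\to\infty$, then for every $s\in\A$
\begin{equation}\label{linear}
\hat\mu_{n,s}=\mu-\frac1{n\beta}\sum_{i=1}^n(\varepsilon_i-\varepsilon_i')+o_P(n^{-1/2}),
\end{equation}
and $\hat V_n\to V$ almost surely. Let $\tilde\mu_n$ be the model averaging estimate for any weights satisfying (W1) or (W2), which may differ from those used in the design. Then
\[
\sqrt N(\tilde\mu_n-\mu)\dto\mathcal N(0,V),\qquad
\sqrt{N/\hat V_n}\,(\tilde\mu_n-\mu)\dto\mathcal N(0,1).
\]
For normal errors and any $h\in C^2[0,1]$, both limits remain valid if the data are generated from $g+h/\sqrt N$ and $\mu$ is replaced by the effective dose of this curve.
\end{theorem}

The right-hand side of \eqref{linear} does not depend on the model. Under (W1) the analyst may therefore inspect all fits, choose among them in any way, and still report the usual normal confidence interval. Its validity extends to local alternatives, which is where such intervals typically fail after model selection. The next result shows that no other design or estimate is more accurate.

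\begin{theorem}\label{thm5}
Assume (A1) with normal errors. Let $h\in C^2[0,1]$ satisfy $|h|\le1$, $h(0)=h(1)=1$ and $h(\mu)=-1$, and let $\mu_{N,\tau}$ be the effective dose of $g_{N,\tau}=g+\tau h/\sqrt N$. For each $N$ take any design with $N$ observations in $[0,1]$, possibly sequential and randomized, and any estimate $\check\mu_N$. Then for every $K>0$
\[
\lim_{c\to\infty}\liminf_{N\to\infty}\sup_{|\tau|\le c}
\E_{g_{N,\tau}}\min\{N(\check\mu_N-\mu_{N,\tau})^2,K\}\ \ge\ \E\min\{VZ^2,K\},
\]
where $Z$ is standard normal.
\end{theorem}

By Theorem \ref{thm4} the risk of $\tilde\mu_n$ converges to this bound for every $\tau$. The convergence is uniform for $|\tau|\le c$, as the proof shows.

\begin{example}{\rm
Suppose that $g$ is an Emax curve. An oracle who knows the model, and knows its parameters when planning the experiment, uses the locally optimal design. This has masses $1/4,1/2,1/4$ at $0,x^*,1$, where $G(x^*)=1/2$ (Dette et al., 2010). The tangent space of the model consists of the quadratic polynomials in $G$, and every function $h$ in this space satisfies
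\[
h(\mu)-(1-\alpha)h(0)-\alpha h(1)=4\alpha(1-\alpha)\{h(x^*)-\tfrac12h(0)-\tfrac12h(1)\}.
\]
Hence the asymptotic variance of the oracle is $16\alpha^2(1-\alpha)^2V$. Under the design of Theorem \ref{thm4}, averaging over wrong models has $92\%$ of the oracle's efficiency for the $\mathrm{ED}_{0.4}$, and loses nothing for the $\mathrm{ED}_{0.5}$.}
\end{example}

\section{Conclusions}\label{sec5}

The dependence of a misspecified estimate on the design is a source of bias in a fixed experiment, but it can be used to remove the bias in a sequential one. Under the plug-in design all that remains of the misspecification is a slope error. It determines the accuracy of each model, the behaviour of AIC and BIC, and the gain from averaging. Under the overshooting design the slope error becomes irrelevant too, and model averaging is optimal for all weights.

Our results concern target doses, a continuous dose range and updating after each pair of observations. They describe limit distributions, and we have not proved convergence of untruncated moments. Exact ties in Theorem \ref{thm3} and the boundary case $b=2\kappa\beta$ are not covered, and we do not know whether the cap $\delta_n$ can be omitted. Since the information about $\beta$ grows slowly, the weights and $\hat V_n$ may need large samples to approach their limits. The choice of $\kappa_n$ for small trials and the extension to other target parameters deserve further study.

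\section{Technical assumptions and proofs}\label{sec6}
\renewcommand{\theequation}{A.\arabic{equation}}

\paragraph{6.1 Assumptions}
\begin{itemize}
\item[(A1)] We have $g=g(0)+\Delta G$ with $\Delta>0$ and a shape $G$. The errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. Fits and weights are measurable functions of the data observed so far.
\item[(A2)] Each $\Gamma_s$ is a compact convex subset of a Euclidean space, possibly a single point. Each $\phi_s(\cdot,\gamma)$ is a shape, and $\phi_s$ is infinitely differentiable on an open set containing $(0,1)\times\Gamma_s$.
\item[(A3)] If $\gamma\in\Gamma_s$ and $m_s(\gamma)=\mu$, then $\gamma'\mapsto\nabla_\gamma\phi_s(\mu,\gamma)^\top(\gamma'-\gamma)$ takes both positive and negative values on $\Gamma_s$.
\end{itemize}
By the implicit function theorem $m_s$ is smooth, so $I_s$ is a compact subinterval of $(0,1)$. By (A3), $\mu$ is an interior point of $I_s$ for $s\in\A$. For the models in \eqref{shapes}, (A3) says only that $\mu$ is not an endpoint of $I_s$. If $\Gamma_s$ is a box of any dimension, Sard's theorem, applied to $m_s$ on each face, shows that (A3) holds for Lebesgue almost every value of $\mu$. Under both (W1) and (W2) the set $I$ is an interval and $\A\ne\emptyset$.

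\paragraph{6.2 Notation and preliminaries}
Unless stated otherwise, assertions hold almost surely and constants may depend on the sample path. A bar denotes the mean of the first $n$ terms, and norms of functions are taken on $I$. Put
\[
v_i=x_i-\mu,\qquad u_i=x_i-\bar x_{i-1},\qquad e_i=(\varepsilon_i-\varepsilon_i')/\beta,\qquad z_n=\bar v_n+\bar e_n,
\]
\[
T_n=\sum_{i\le n}v_i^2,\qquad \rho_n=(T_n+\log\log n)/n,\qquad\omega^2=\E e_i^2=V/2 .
\]
Sums involving $u_i$ start at $i=2$, and those involving $\rho_i$ at $i=n_0$. We have
\begin{equation}\label{basic}
\bar v_{n+1}=\bar v_n+\frac{u_{n+1}}{n+1},\qquad
S_n=\sum_{i\le n}\frac{i-1}{i}u_i^2,\qquad T_n=S_n+n\bar v_n^2 .
\end{equation}
Since $\bar x_n,\hat\mu_n\in I$ and $\kappa_n\ge1$, the step $u_{n+1}$ has the sign of $\hat\mu_n-\bar x_n$, and
\begin{equation}\label{step}
\min\{\delta_n,|\hat\mu_n-\bar x_n|\}\le|u_{n+1}|\le\delta_n .
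\end{equation}
In particular $S_n/n=O(\delta_n^2)$.

We use the law of the iterated logarithm, Hardy's inequality $\sum_{i\le n}\bar a_i^2\le4\sum_{i\le n}a_i^2$, and the following martingale strong law (see Lai and Wei, 1982, Lemma 2). If $\xi_i$ are martingale differences with bounded conditional variances and $c_i$ is predictable, then
\begin{equation}\label{mart}
\sum_{i\le n}c_i\xi_i=o\Big(\sum_{i\le n}c_i^2\Big)+O(1).
\end{equation}
For every real sequence, telescoping gives
\begin{equation}\label{energy}
n\bar a_n^2=\sum_{i\le n}\frac{a_i^2}{i}+\sum_{2\le i\le n}\frac{i-1}{i}\big(2a_i\bar a_{i-1}-\bar a_{i-1}^2\big).
\end{equation}
Take $a_i=e_i$. The left-hand side is $O(\log\log n)$, and $\sum_{i\le n}e_i^2/i\sim\omega^2\log n$ by the strong law and summation by parts. With \eqref{mart} we recover a fact known from Lai and Robbins (1979):
\begin{equation}\label{logn}
\sum_{i<n}\bar e_i^2\sim\omega^2\log n .
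\end{equation}

\paragraph{6.3 Proof of Theorem \ref{thm1}.}
\emph{Step 1: the doses converge.}
We have $\RSS_{n,s}\le\RSS_n(0)=O(n)$, and each control dose receives a positive fraction of the observations. Hence $\hat\eta_{n,s}(0)$ and $\hat\eta_{n,s}(1)$ are bounded, and so are the fitted parameters. Define
\[
L_x(\eta)=(1-\alpha)\{\eta(0)-g(0)\}^2+\alpha\{\eta(1)-g(1)\}^2+\{\eta(x)-g(x)\}^2 .
\]
Replacing each $(\eta-g)(x_i)$ by $(\eta-g)(\bar x_n)$ changes $\{\RSS_n(\eta)/n\}^{1/2}$ by $O(\sqrt{S_n/n})=o(1)$. The strong law therefore gives
\begin{equation}\label{crude}
\RSS_n(\eta)/n=2\sigma^2+L_{\bar x_n}(\eta)+o(1),
\end{equation}
uniformly on bounded parameter sets. Consider a subsequence along which $\bar x_n\to x$ and all fitted parameters and weights converge. By \eqref{crude} the limit of $\hat\eta_{n,s}$ minimizes $L_x$ in model $s$. Under (W2), each limit curve with positive limiting weight minimizes $L_x$ over the union of all models. In either case, each limit curve with positive weight minimizes $L_x$ over a class $\{\vartheta_1+\vartheta_2\phi\}$ in which $m(\phi)$ ranges over a compact interval $J$ containing $\mu$.

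Suppose that $x<\mu$, so that $G(x)<\alpha$. We claim that such a minimizer has $m(\phi)>x$. This is clear if $x<\min J$. Otherwise $[x,\mu]\subset J$, and we use the identity
\begin{equation}\label{profile}
\min_{\vartheta_1}L_x(\vartheta_1+\vartheta_2\phi)=\alpha(1-\alpha)(\vartheta_2-\Delta)^2
+\tfrac12\big\{\vartheta_2(\phi(x)-\alpha)+\Delta(\alpha-G(x))\big\}^2 .
\end{equation}
If $m(\phi)\le x$, then $\phi(x)\ge\alpha$ and \eqref{profile} is at least $\frac12\Delta^2(\alpha-G(x))^2$. The shapes in the class are uniformly Lipschitz on $I$, so a shape with $m(\phi)$ slightly larger than $x$ has $G(x)<\phi(x)<\alpha$. With $\vartheta_2=\Delta$ it gives a strictly smaller value. This proves the claim, and consequently $\lim\hat\mu_n>x$ along the subsequence. The case $x>\mu$ is symmetric.

Fix $\epsilon>0$. By compactness and $\delta_n\to0$, for all large $n$ with $|\bar v_n|\ge\epsilon$ the difference $\hat\mu_n-\bar x_n$ has the sign of $-\bar v_n$ and modulus at least $\delta_n$. By \eqref{basic} and \eqref{step}, $\bar v_n$ then moves towards zero by $\delta_n/(n+1)$. These amounts are not summable, and all increments of $\bar v_n$ tend to zero. Thus $\limsup|\bar v_n|\le\epsilon$. It follows that $\bar x_n\to\mu$, $x_n\to\mu$ and $\rho_n\to0$.

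For $s\in\A$ the minimum of $L_\mu$ is zero, and it is attained exactly on the parameter set
\[
\mathcal Z_s=\{(g(0),\Delta,\gamma):m_s(\gamma)=\mu\}.
\]
Hence the fitted parameters approach $\mathcal Z_s$, $\hat\mu_{n,s}\to\mu$, $\RSS_{n,s}/N\to\sigma^2$, and all limit points of $b_{n,s}$ lie in $B_s$. For $s\notin\A$ the minimum of $L_\mu$ is positive, so that any weights satisfying (W2) have
\begin{equation}\label{outside}
w_{n,s}=o(1/n)\qquad(s\notin\A).
\end{equation}
In particular $\hat\mu_n\to\mu$.

\medskip\noindent\emph{Step 2: a covering model can match three means exactly.}
For $j=0,1$ let $N_j$ be the number and $\bar Y^{(j)}$ the mean of the control observations at dose $j$. Put
\[
D_n(\eta)=\Big(\eta(0)-\bar Y^{(0)},\ \ \eta(1)-\bar Y^{(1)},\ \ \frac1n\sum_{i\le n}\eta(x_i)-\bar Y_n\Big).
\]
Let $s\in\A$, and let $\eta_n$ be curves of model $s$ whose parameters approach $\mathcal Z_s$. Then $D_n(\eta_n)\to0$. We show that for large $n$ there is a curve $\tilde\eta_n$ in model $s$ with
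\begin{equation}\label{interp}
D_n(\tilde\eta_n)=0,\qquad\|\tilde\eta_n-\eta_n\|_{C^3}\le C|D_n(\eta_n)| .
\end{equation}
Take $\tilde\vartheta_1=\bar Y^{(0)}$ and $\tilde\vartheta_2=\bar Y^{(1)}-\bar Y^{(0)}$. They differ from the linear parameters of $\eta_n$ by $O(|D_n(\eta_n)|)$, and $\tilde\vartheta_2\to\Delta>0$. It remains to solve
\[
F_n(\tilde\gamma):=\frac1n\sum_{i\le n}\phi_s(x_i,\tilde\gamma)=(\bar Y_n-\tilde\vartheta_1)/\tilde\vartheta_2 .
\]
The parameter $\gamma_n$ of $\eta_n$ satisfies this equation up to $O(|D_n(\eta_n)|)$. By Step 1, $\nabla F_n\to\nabla_\gamma\phi_s(\mu,\cdot)$ uniformly. By (A3) and compactness of $\mathcal Z_s$ there are $c>0$ and $\gamma_n^\pm\in\Gamma_s$ with $\pm\nabla F_n(\gamma_n)^\top(\gamma_n^\pm-\gamma_n)\ge2c$ for large $n$. The second derivatives of $F_n$ are bounded. Thus, for some $\tau_0\in(0,1]$ which does not depend on $n$,
\[
\pm\{F_n(\gamma_n+\tau(\gamma_n^\pm-\gamma_n))-F_n(\gamma_n)\}\ge c\tau\qquad(0\le\tau\le\tau_0).
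\]
The intermediate value theorem yields a solution $\tilde\gamma\in\Gamma_s$ with $|\tilde\gamma-\gamma_n|=O(|D_n(\eta_n)|)$, and \eqref{interp} follows from (A2).

\medskip\noindent\emph{Step 3: an expansion of the estimates.}
Let $Q_n(\eta)$ be the sum of the squared components of $D_n(\eta)$ with weights $N_0,N_1,n$. For a function $f$ put
\[
|f|_n^2=\sum_{i\le n}\Big\{f(x_i)-\frac1n\sum_{j\le n}f(x_j)\Big\}^2,\qquad
H_n(f)=\sum_{i\le n}(\varepsilon_i-\bar\varepsilon_n)f(x_i).
\]
The seminorm $|\cdot|_n$ satisfies $|f|_n\le\|f\|_{C^1}\sqrt{S_n}$. Separating the three group means gives
\begin{equation}\label{anova}
\RSS_n(\eta)=C_n+Q_n(\eta)+|\eta-g|_n^2-2H_n(\eta),
\end{equation}
where $C_n$ does not depend on $\eta$.

By \eqref{mart}, the sums $\sum\varepsilon_iv_i$ and $\sum\varepsilon_iv_i^2$ are $o(T_n)+O(1)$. Applying \eqref{mart} to $|\varepsilon_i|-\E|\varepsilon_i|$ gives $\sum|\varepsilon_i|v_i^2=O(T_n+1)$. As $v_i\to0$, this implies $\sum(1+|\varepsilon_i|)|v_i|^3=o(T_n)+O(1)$. Moreover $|\bar\varepsilon_n\sum v_i|\le|\bar\varepsilon_n|\sqrt{nT_n}$ and $\bar\varepsilon_nT_n=o(T_n)$. Since $H_n$ vanishes on constants, Taylor expansion at $\mu$ shows that, simultaneously for all $f\in C^3(I)$,
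\begin{equation}\label{noise}
|H_n(f)|\le k_n\|f\|_{C^3},\qquad k_n=o(T_n)+O\big(1+\sqrt{T_n\log\log n}\big).
\end{equation}

Let $s\in\A$ and $\hat\eta=\hat\eta_{n,s}$, and take $\tilde\eta$ from \eqref{interp}. From $\RSS_n(\hat\eta)\le\RSS_n(\tilde\eta)$ and $Q_n(\tilde\eta)=0$ we obtain
\[
cn|D_n(\hat\eta)|^2\le Q_n(\hat\eta)\le|\tilde\eta-g|_n^2-|\hat\eta-g|_n^2-2H_n(\tilde\eta-\hat\eta)
\le C|D_n(\hat\eta)|(S_n+k_n).
\]
Since $S_n+k_n=O(n\rho_n)$, it follows that
\begin{equation}\label{resid}
D_n(\hat\eta_{n,s})=O(\rho_n),\qquad Q_n(\hat\eta_{n,s})=O(n\rho_n^2).
\end{equation}
The first two components of $D_n$, together with \eqref{target} and $|N_1-\alpha n|\le1$, give
\begin{equation}\label{level}
\hat\eta(\hat\mu_{n,s})=(1-\alpha)\hat\eta(0)+\alpha\hat\eta(1)=g(\mu)+\bar\varepsilon_n'+O(\rho_n).
\end{equation}
The third component and Taylor expansion of $\hat\eta$ and $g$ give
\[
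\hat\eta(\mu)+b_{n,s}\bar v_n=g(\mu)+\beta\bar v_n+\bar\varepsilon_n+O(\rho_n).
\]
Subtracting, we get $\hat\eta(\hat\mu_{n,s})-\hat\eta(\mu)=b_{n,s}\bar v_n-\beta z_n+O(\rho_n)$. The right-hand side is $O(\sqrt{\rho_n})$. The left-hand side is $b_{n,s}(\hat\mu_{n,s}-\mu)+O((\hat\mu_{n,s}-\mu)^2)$, where $\hat\mu_{n,s}\to\mu$ and $\liminf b_{n,s}>0$. Hence $\hat\mu_{n,s}-\mu=O(\sqrt{\rho_n})$, and therefore
\begin{equation}\label{single}
\hat\mu_{n,s}-\bar x_n=-(\beta/b_{n,s})z_n+O(\rho_n).
\end{equation}
Averaging and using \eqref{outside} yields
\begin{equation}\label{avg}
\hat\mu_n-\bar x_n=-\lambda_nz_n+R_n,\qquad\lambda_n=\beta/b_n,\qquad R_n=O(\rho_n).
\end{equation}
By Step 1, $\lambda_n$ eventually lies in a nonrandom interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. At the finitely many steps where it does not, or is undefined, we set $\lambda_n=\lambda_-$. Then $\lambda_n$ is bounded and depends only on the first $n$ pairs.

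\medskip\noindent\emph{Step 4: the cap is eventually inactive.}
We have $\rho_n=\bar v_n^2+O(\delta_n^2)$ and $\bar e_n=o(\delta_n^2)$. So \eqref{avg} gives $\hat\mu_n-\bar x_n=-\{\lambda_n+o(1)\}\bar v_n+O(\delta_n^2)$. By \eqref{step} and $\delta_n/n=o(\delta_n^2)$ there is $K>0$ such that, for large $n$,
\[
|\bar v_n|\ge K\delta_n^2\quad\text{implies}\quad|\bar v_{n+1}|\le|\bar v_n|-\delta_n^2/(n+1).
\]
As $\sum\delta_n^2/n=\infty$, we have $|\bar v_n|<K\delta_n^2$ infinitely often. For large $n$ the inequality $|\bar v_n|\le2K\delta_n^2$ passes from $n$ to $n+1$. Indeed, if $|\bar v_n|<K\delta_n^2$ this holds because the increment is $o(\delta_n^2)$, and otherwise because $\delta_n^2-\delta_{n+1}^2=o(\delta_n^2/n)$. Thus $\bar v_n=O(\delta_n^2)$, $v_n=O(\delta_n)$ and $\kappa_n(\hat\mu_n-\bar x_n)=o(\delta_n)$. Since $\mu$ is an interior point of $I$, neither constraint in \eqref{design} is active for large $n$, and
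\begin{equation}\label{rec}
u_{n+1}=\kappa_n(-\lambda_nz_n+R_n).
\end{equation}

\medskip\noindent\emph{Step 5: the design spreads the doses sufficiently.}
By Hardy's inequality and $v_i\to0$,
\begin{equation}\label{rho}
\sum_{i\le n}\rho_i^2\le8\sum_{i\le n}v_i^4+O(1)=o(T_n)+O(1).
\end{equation}
From \eqref{rec} we get $|z_i|\le C(|u_{i+1}|+\rho_i)$, and $\sum_{i\le n}u_i^2\le2S_n\le2T_n$. Hence $\sum_{i<n}z_i^2=O(T_n+1)$. Also $\sum_{i\le n}\bar v_i^2\le4T_n$. As $\bar e_i=z_i-\bar v_i$, it follows from \eqref{logn} that
\begin{equation}\label{excite}
\log n=O(T_n),\qquad\sum_{i<n}z_i^2=O(T_n).
\end{equation}
For $n/2\le i<n$ we have $i(\bar x_i-\bar x_n)^2\le S_n$ and $\rho_i\le2\rho_n$. Therefore
\[
\bar v_n^2\le C\big(u_{i+1}^2+\rho_n^2+n^{-1}\log\log n+S_n/n\big).
\]
Summing over these $i$ gives $n\bar v_n^2\le CS_n+o(T_n)$, because $n\rho_n^2=o(T_n)$. By \eqref{basic} we conclude that $T_n=O(S_n)$. In particular $\liminf S_n/\log n>0$.

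\medskip\noindent\emph{Step 6: the sums of squares.}
By Step 5, the quantities $k_n$, $\sum_{i\le n}v_i^4$ and $Q_n(\hat\eta_{n,s})$, $s\in\A$, are all $o(S_n)$. Taylor expansion gives $|\eta-g|_n=|\eta'(\mu)-\beta|\sqrt{S_n}+O((\sum v_i^4)^{1/2})$. So \eqref{anova} becomes
\begin{equation}\label{fine}
\RSS_n(\eta)=C_n+Q_n(\eta)+\{(\eta'(\mu)-\beta)^2+o(1)\}S_n,
\end{equation}
uniformly on bounded subsets of $C^3(I)$. Thus $\RSS_{n,s}=C_n+\{(b_{n,s}-\beta)^2+o(1)\}S_n$, where $\liminf|b_{n,s}-\beta|\ge\beta d_s$ by Step 1. For the reverse bound, apply \eqref{interp} to a fixed curve with parameter in $\mathcal Z_s$ which attains the minimum in \eqref{ds}. Inserting the resulting $\tilde\eta_n$ in \eqref{fine} shows that $\RSS_{n,s}\le C_n+\{\beta^2d_s^2+o(1)\}S_n$. This proves $|b_{n,s}/\beta-1|\to d_s$ and \eqref{fit}. \qed

\paragraph{6.4 Proof of Theorem \ref{thm2}.}
We first note two consequences of \eqref{rec} which hold for all sequences $\kappa_n$ allowed in \eqref{design}. For large $n$,
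\begin{equation}\label{zrec}
z_{n+1}=\Big(1-\frac{\kappa_n\lambda_n}{n+1}\Big)z_n+\frac{e_{n+1}-\bar e_n+\kappa_nR_n}{n+1}.
\end{equation}
Moreover, solving \eqref{rec} for $z_i$ in $v_{i+1}=z_i-\bar e_i+u_{i+1}$ gives, for large $i$,
\[
v_{i+1}=-\bar e_i+\Big(1-\frac1{\kappa_i\lambda_i}\Big)u_{i+1}+\frac{R_i}{\lambda_i}.
\]
Suppose that $|1-1/(\kappa_i\lambda_i)|\le\theta_n<1$ for $i_0\le i<n$, where $i_0$ does not depend on $n$. By \eqref{basic}, $\sum_{i\le n}u_i^2=S_n+\sum_{i\le n}u_i^2/i\le T_n+o(\log n)$. The triangle inequality for the Euclidean norm, \eqref{logn} and \eqref{rho} then yield
\begin{equation}\label{tri}
(1-\theta_n)\sqrt{T_n}\le\{\omega+o(1)\}\sqrt{\log n}+C\Big(\sum_{i\le n}v_i^4\Big)^{1/2}.
\end{equation}
Now let $\kappa_n=\kappa$, $\lambda=\beta/b$ and $a=\kappa\lambda$.

\medskip\noindent(a) Here $a>1/2$, so $|1-1/a|<1$. Thus \eqref{tri} applies with a constant $\theta<1$, and $\rho_n=O(n^{-1}\log n)$. Fix an integer $n_1>a$ and define
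\[
\zeta_{n_1}=0,\qquad\zeta_{n+1}=\Big(1-\frac a{n+1}\Big)\zeta_n+\frac{e_{n+1}-\bar e_n}{n+1}.
\]
Then $\zeta_n=\sum_{n_1\le i<n}c_{in}(e_{i+1}-\bar e_i)$ with nonrandom $c_{in}=\{1+O(1/i)\}i^{a-1}n^{-a}$. The variables $e_{i+1}-\bar e_i$, $i<n$, have variance $\omega^2(1+1/i)$ and are uncorrelated with each other and with $\bar e_n$. Hence $n\E\zeta_n^2\to\omega^2/(2a-1)$ and $\E\zeta_n\bar e_n=0$. Fix $a'$ with $1/2<a'<\min\{a,1\}$. Since $c_{in}=O(i^{a'-1}n^{-a'})$, the coefficient of each $e_j$ in $\zeta_n$ is $O(n^{-a'})=o(n^{-1/2})$, uniformly in $j$. By Lindeberg's theorem, $\sqrt n(\bar e_n,\zeta_n)$ converges to a pair of independent centred normal variables with variances $\omega^2$ and $\omega^2/(2a-1)$.

Let $\epsilon>0$. By \eqref{zrec} and $\kappa\lambda_n\to a$, for large $n$
\[
|z_{n+1}-\zeta_{n+1}|\le\Big(1-\frac{a'}{n+1}\Big)|z_n-\zeta_n|+\frac{\epsilon|\zeta_n|+C\rho_n}{n+1}.
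\]
Iterating, and using $\sum i^{a'-1}\rho_i<\infty$, we obtain
\[
|z_n-\zeta_n|\le O(n^{-a'})+c\,\epsilon\,n^{-a'}\sum_{n_1\le i<n}i^{a'-1}|\zeta_i|,
\]
where $c$ depends only on $a'$. The expectation of the last term is at most a constant times $\epsilon n^{-1/2}$. As $\epsilon$ is arbitrary, $z_n=\zeta_n+o_P(n^{-1/2})$. By \eqref{avg},
\begin{equation}\label{final}
\hat\mu_n-\mu=-\bar e_n+(1-\lambda_n)z_n+R_n .
\end{equation}
Thus $\sqrt N(\hat\mu_n-\mu)$ is asymptotically normal with variance $2\omega^2\{1+(1-\lambda)^2/(2a-1)\}$, which is the asserted value.

\medskip\noindent(b) Here $a<1/2$. Let $M_n=\bar v_n-az_n$, which is the running mean of $(1-a)v_i-ae_i$, and let $U_n=\sum_{i<n}M_i^2$. By \eqref{rec}, $v_{i+1}=M_i+o(|z_i|)+O(\rho_i)$. Hence \eqref{rho} and \eqref{excite} give $\sum_{i<n}(v_{i+1}-M_i)^2=o(T_n)$, and $U_n\sim T_n\to\infty$. From \eqref{energy} and \eqref{mart} we get
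\[
nM_n^2=\sum_{i\le n}\frac{\{(1-a)v_i-ae_i\}^2}{i}+\{1-2a+o(1)\}U_n .
\]
The first term on the right is nonnegative. So $U_{n+1}/U_n\ge1+\{1-2a+o(1)\}/n$, and $U_n$ grows at least like a positive power of $n$. That term is also $O(\log n)$, hence $o(U_n)$. Therefore $nM_n^2\sim(1-2a)U_n$, $U_n=n^{1-2a+o(1)}$ and $|M_n|=n^{-a+o(1)}$. Both $\bar e_n$ and $\rho_n$ are $o(|M_n|)$, so that $z_n\sim M_n/(1-a)$. Since $\lambda<1$, the assertion follows from \eqref{final}. \qed

\paragraph{6.5 Proof of Theorem \ref{thm3}.}
By Steps 1 and 6 above, every limit point of $b_{n,s}$ is a point of $B_s$ nearest to $\beta$. This proves (a). Since $\RSS_{n,s}/N\to\sigma^2$ for $s\in\A$, equation \eqref{fit} gives, for $s,t\in\A$,
\begin{equation}\label{ic}
\mathrm{IC}_{n,s}-\mathrm{IC}_{n,t}=\frac{\beta^2}{\sigma^2}\{d_s^2-d_t^2+o(1)\}S_n+c_N(p_s-p_t).
\end{equation}

(b) For $c_N=2$ and $d_s>d_t$, \eqref{ic} tends to infinity. Together with \eqref{outside}, this shows that the weights concentrate on the models with $d_s=d$. For each of them $b_{n,s}\to\pr(\bigcup_{t\in\A}B_t)$.

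(c) Let $\bar d=\max_{s\in\A}d_s$. For any weights, $\limsup|1-1/\lambda_n|=\limsup|1-b_n/\beta|\le\bar d$. By \eqref{tri},
\[
\limsup S_n/\log n\le\limsup T_n/\log n\le\omega^2/(1-\bar d)^2 .
\]
As $\beta^2\omega^2=2\sigma^2$, the first term in \eqref{ic} has modulus at most $\{2\bar d^2/(1-\bar d)^2+o(1)\}\log n$. The constant is less than one for $\bar d<\sqrt2-1$. Thus \eqref{ic} tends to infinity if $c_N=\log N$ and $p_s>p_t$. Within $\A_0$ the penalties cancel, and the argument for (b) applies.

(d) The function $Q_n$ is convex, so $Q_n(\sum_s\pi_s\hat\eta_{n,s})=o(S_n)$ uniformly in $\pi$. By \eqref{fine}, again uniformly in $\pi$,
\[
\RSS_n\Big(\sum_s\pi_s\hat\eta_{n,s}\Big)=C_n+\Big\{\Big(\sum_s\pi_sb_s^*-\beta\Big)^2+o(1)\Big\}S_n .
\]
A bounded penalty is absorbed in the remainder. Hence $\sum_s\pi_{n,s}b_s^*$ converges to the point of $[\min_sb_s^*,\max_sb_s^*]$ nearest to $\beta$. Finally $\hat\eta_{n,s}'(\hat\mu_{n,s})\to b_s^*$, so \eqref{lsw} gives $b_n=\sum_s\pi_{n,s}b_s^*+o(1)$. \qed

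\paragraph{6.6 Proof of Theorem \ref{thm4}.}
Inequality \eqref{tri} holds with $\theta_n=1-1/(\kappa_n\lambda_+)$, and so
\[
T_n\le C\kappa_n^2\Big(\log n+\sum_{i\le n}v_i^4\Big).
\]
For $n^{1/4}<i\le n$ we have $v_i=O(\delta_i)=O(\delta_n)$ by Step 4. Because $\kappa_n\delta_n\to0$, these indices contribute $o(T_n)$ to the right-hand side. The remaining terms are $O(n^{1/4}\log n)$. Hence $T_n=O(n^{1/4}\log n)$ and $\kappa_n\rho_n=O(n^{-2/3})$.

Put $a_n=\kappa_n\lambda_n/(n+1)$, and choose a nonrandom $n_1$ such that $1/(n+1)\le a_n\le1$ for $n\ge n_1$. Define
\[
\zeta_{n_1}=0,\qquad\zeta_{n+1}=(1-a_n)\zeta_n+\frac{e_{n+1}-\bar e_n}{n+1}.
\]
By \eqref{zrec}, $(n+1)|z_{n+1}-\zeta_{n+1}|\le n|z_n-\zeta_n|+O(n^{-2/3})$, so that $z_n-\zeta_n=O(n^{-2/3})$. By convexity of the square,
\[
\Big\{(1-a_n)\zeta_n-\frac{\bar e_n}{n+1}\Big\}^2\le(1-a_n)\zeta_n^2+\frac{\bar e_n^2}{(n+1)^2a_n}
\le(1-a_n)\zeta_n^2+\frac{\bar e_n^2}{n+1}.
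\]
As $e_{n+1}$ is independent of the past, we obtain
\[
\E\zeta_{n+1}^2\le\Big(1-\frac{\kappa_n\lambda_-}{n+1}\Big)\E\zeta_n^2+\frac{2\omega^2}{n^2}.
\]
Lemma 1 of Chung (1954) states that a nonnegative sequence with $f_{n+1}\le(1-A/n)f_n+c/n^2$ for all large $n$, where $A>1$, satisfies $\limsup nf_n\le c/(A-1)$. Here $A$ can be taken arbitrarily large. Thus $n\E\zeta_n^2\to0$ and $z_n=o_P(n^{-1/2})$. By \eqref{single},
\[
\hat\mu_{n,s}-\mu=-\bar e_n+(1-\beta/b_{n,s})z_n+O(\rho_n),
\]
which proves \eqref{linear}. By \eqref{outside} the same expansion holds for $\tilde\mu_n$, and the central limit theorem applies. Moreover $\hat\sigma_n^2\to\sigma^2$ by \eqref{crude}, and $|\hat\beta_n-\beta|S_n\le Ck_n+C(S_n\sum v_i^4)^{1/2}=o(S_n)$. Hence $\hat V_n\to V$.

Now let the errors be normal and $g_N=g+\tau_Nh/\sqrt N$, where $\tau_N$ is any bounded sequence. By successive conditioning, the likelihood ratio of $g_N$ with respect to $g$ has second moment at most $\exp(\tau_N^2\sup_{[0,1]}h^2/\sigma^2)$. So the alternatives are contiguous. Consequently the relations $\tilde\mu_n-\mu=-\bar e_n+o_P(n^{-1/2})$, $T_n/n=o_P(1)$ and $\hat V_n=V+o_P(1)$ persist under $g_N$, where $e_i$ is still computed from the residuals with respect to $g$. Let $e_i^*$ be the corresponding variable for the residuals with respect to $g_N$, and put $c_h=h(\mu)-(1-\alpha)h(0)-\alpha h(1)$. Then $\bar e_n=\bar e_n^*+\{\tau_Nc_h+o_P(1)\}/(\beta\sqrt N)$. By \eqref{target} and the implicit function theorem, the effective dose of $g_N$ is
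\begin{equation}\label{deriv}
\mu-\frac{\tau_Nc_h}{\beta\sqrt N}+o(N^{-1/2}).
\end{equation}
The estimation error is therefore $-\bar e_n^*+o_P(n^{-1/2})$, and the last assertion follows. \qed

\paragraph{6.7 Proof of Theorem \ref{thm5}.}
Number the observations $(x_i,Y_i)$, $i=1,\dots,N$. With each of them we reveal an additional variable $Y_i^*$, which is conditionally independent of $Y_i$ and normal with mean $\tau\{(1-h(x_i)^2)/N\}^{1/2}$ and variance $\sigma^2$. In the enlarged experiment the likelihood ratio of $\tau$ against $0$ is $\exp\{(\tau U-\tau^2/2)/\sigma^2\}$, where
\[
U=\frac1{\sqrt N}\sum_{i=1}^N\Big[h(x_i)\{Y_i-g(x_i)\}+\{1-h(x_i)^2\}^{1/2}Y_i^*\Big].
\]
Given the past and $x_i$, each bracket is $\mathcal N(\tau/\sqrt N,\sigma^2)$. Thus, whatever the design, $U$ is sufficient and exactly $\mathcal N(\tau,\sigma^2)$. By \eqref{deriv} with $c_h=-2$ we have $\sqrt N(\mu_{N,\tau}-\mu)\to2\tau/\beta$, uniformly for $|\tau|\le c$. The loss function is uniformly continuous. Hence the lower limit in the theorem is at least the minimax risk, over randomized estimates, for estimating $2\tau/\beta$ from one $\mathcal N(\tau,\sigma^2)$ observation with $|\tau|\le c$.

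For a centred normal prior with variance $\nu^2$, the posterior of $2\tau/\beta$ is normal with variance $V_\nu=V\nu^2/(\nu^2+\sigma^2)$. By Anderson's lemma the Bayes risk is $\E\min\{V_\nu Z^2,K\}$. The minimax risk on $|\tau|\le c$ is at least this value minus $K\,\mathbb P(\nu|Z|>c)$. Letting first $c\to\infty$ and then $\nu\to\infty$ completes the proof. \qed

\paragraph{6.8 The minimum effective dose}
Suppose that $\mu$ is defined by $g(\mu)=g(0)+\Delta_0$ for a given $\Delta_0>0$. Call $\phi$ a shape if it has the same smoothness as before, $\phi(0)=0$, and it takes the value $\Delta_0$ at exactly one point, which lies in $(0,1)$ and has $\phi'>0$. Write $g=g(0)+G$ and $\eta_s=\vartheta_1+\phi_s(\cdot,\gamma)$, with the scale parameter included in $\gamma$, and take all control observations at $x_n'=0$. The factor $\Delta$ is omitted from $B_s$ and $\mathcal Z_s$, and $\alpha=0$ in $L_x$ and $c_h$.

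The form of the target enters the remaining arguments at three places. The right-hand side of \eqref{profile} becomes $\frac12\{\phi(x)-G(x)\}^2$, for which the comparison in Step 1 is the same, with the level $\Delta_0$. The vector $D_n$ loses its second component, and in Step 2 one solves $F_n(\tilde\gamma)=\bar Y_n-\bar Y^{(0)}$. The middle term of \eqref{level} becomes $\hat\eta(0)+\Delta_0$. Everything else is unchanged, so all five theorems hold for the minimum effective dose with the same constants.

\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alhorn, K., Dette, H. and Schorning, K. (2019). Optimal designs for model averaging in non-nested models. arXiv:1904.01228.
\item Alhorn, K., Schorning, K. and Dette, H. (2019). Optimal designs for frequentist model averaging. \emph{Biometrika} 106, 665--682.
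\item Bornkamp, B., Bretz, F., Dette, H. and Pinheiro, J. (2011). Response-adaptive dose-finding under model uncertainty. \emph{Ann. Appl. Stat.} 5, 1611--1631.
\item Buckland, S. T., Burnham, K. P. and Augustin, N. H. (1997). Model selection: an integral part of inference. \emph{Biometrics} 53, 603--618.
\item Chen, T. (2026). Local inverse design by adaptive root-finding for simulation-based study planning. arXiv:2612.38527.
\item Chung, K. L. (1954). On a stochastic approximation method. \emph{Ann. Math. Statist.} 25, 463--483.
\item Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. \emph{J. Amer. Statist. Assoc.} 98, 900--916.
\item Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.
\item Dette, H., Kiss, C., Bevanda, M. and Bretz, F. (2010). Optimal designs for the Emax, log-linear and exponential models. \emph{Biometrika} 97, 513--518.
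\item Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75, 1175--1189.
\item Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. \emph{J. Amer. Statist. Assoc.} 98, 879--899.
\item Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. \emph{Ann. Statist.} 7, 1196--1221.
\item Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. \emph{Adv. Appl. Math.} 3, 50--73.
\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.
\item Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.
\item Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.
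\item Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 400--407.
\item Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University.
\item Saha, S. and Brannath, W. (2020). Point and interval estimation of the target dose using weighted regression modelling. arXiv:2007.05974.
\item Schorning, K., Bornkamp, B., Bretz, F. and Dette, H. (2016). Model selection versus model averaging in dose finding studies. \emph{Stat. Med.} 35, 4021--4040.
\item Shen, L. Z. and O'Quigley, J. (1996). Consistency of continual reassessment method under model misspecification. \emph{Biometrika} 83, 395--405.
\item Wu, C. F. J. (1985). Efficient sequential designs with binary data. \emph{J. Amer. Statist. Assoc.} 80, 974--984.
\item Yin, G. and Yuan, Y. (2009). Bayesian model averaging continual reassessment method in phase I clinical trials. \emph{J. Amer. Statist. Assoc.} 104, 954--968.
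\item Ying, Z. and Wu, C. F. J. (1997). An asymptotic theory of sequential designs based on maximum likelihood recursions. \emph{Statist. Sinica} 7, 75--91.
\item Yu, Y., Banerjee, M. and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins--Monro procedure. arXiv:2508.17591.
\end{list}
\end{small}

\end{document}
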